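# Counting Elements with an SMT Theory of Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vectors hold elements of some type, and in programs that type is often finite. The calculi of Sheng et al. for the SMT theory of sequences build models with an infinite element sort. The standard route to finite sorts is politeness, which their paper leaves open. We determine which extensions of their signature by the sequence operators of cvc5 are polite. Without `replace_all`, every satisfiable quantifier-free formula of size $n$ has a model with $O(n)$ elements, this bound is tight, and the theory is strongly polite. With `replace_all`, no computable function bounds the number of elements needed, so the theory is not polite. The lower bound follows from a definability theorem. Over an infinite element sort, unit sequences, concatenation, length constraints and `replace_all` existentially define exactly the recursively enumerable relations that are invariant under renaming elements. For such relations in NP, auxiliary sequences of polynomial length suffice.

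## 1 Introduction

Programs use vectors of Booleans, bytes, machine words and enumeration values. A solver that treats vectors generically must therefore cooperate with solvers for finite element sorts. Sheng et al. [13] give two calculi for a generic theory of sequences and construct a model from any saturated configuration. Their construction draws fresh values from an infinite element sort. They point out that polite combination requires a study of the politeness of the theory, and leave that study to future work.

Politeness requires that one can compute, from a formula, a number of elements that suffices to satisfy it. This looks easy for sequences. A formula names only a few elements, and no operator refers to the number of distinct elements in a sequence. It seems that all unnamed elements could be merged into one.

We show exactly how far this expectation holds among the sequence operators of cvc5.

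1. **Lower bound.** With `replace_all`, one fixed quantifier-free formula with an integer parameter $n$ says, for all sufficiently large $n$, that the element sort has at least $n$ members. Another fixed formula needs a number of elements that has no computable bound in $n$ (Theorem 3).
2. **Definability.** With `replace_all`, every recursively enumerable relation that is invariant under renaming elements has an existential definition, provided a constant number of unused elements is available (Theorem 2). Examples are "$x$ has no duplicates" and "$x$ is a permutation of $y$".
3. **Upper bound.** With all the other operators together, including containment, first-occurrence replacement and reversal, linearly many elements suffice and the theory is strongly polite (Theorems 4 and 5).

The operator `replace_all` belongs to cvc5's theory of sequences [2], but not to the core signature of [13]. So the question in [13] has a positive answer for the core, and exactly one of the additional operators destroys it.

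The difficulty in the lower bound is that a formula can rewrite only a fixed number of patterns, while it must control an unbounded number of elements. We use a single word $P$ with the property that inserting and deleting copies of $P$ gives each of its letters an inverse. One pattern then suffices to move markers past arbitrary elements, and to copy those elements in any prescribed order.

Section 2 recalls politeness, and Section 3 defines the theories and states the classification. Sections 4 and 5 give the lower and upper bounds. Section 6 lists open questions, and the appendix contains the remaining proofs.

**Related work:** Politeness is due to Ranise, Ringeissen and Zarba [12], and its strong form to Jovanović and Barrett [8]. Our witness for the core signature follows the usual one for arrays. Toledo, Zohar and Barrett [14] use the busy beaver function to design theories that separate combination properties. Here uncomputable growth arises in a theory that is already implemented.

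Jeż, Lin, Markgraf and Rümmer [7] reduce sequence equations with parametric automata to a finite alphabet by merging elements. Our lower bound rules out a computably bounded alphabet once lengths and `replace_all` are present. Undecidability results for strings with `replace_all` are known [4], and word equations with lengths have recently been shown undecidable even without it [5, 9]. These results work over a fixed finite alphabet and do not force many elements. In particular, undecidability does not explain the failure of politeness, since our polite theories are undecidable too.

Several tools are borrowed. Lemma 2 is the standard encoding of derivations by two morphisms, in the style of Post [11]. Lemma 3 applies the overlap argument from Adjan's theory of special monoids [1] to a balanced variant of Zimin words [15]. Lemma 7 uses equivalence classes of positions, as in [10], and is in the spirit of Guibas and Odlyzko's theorem that every set of periods of a word is realized over two letters [6].

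## 2 Preliminaries

We work in many-sorted first-order logic and write $\approx$ for the equality symbol. Formulas are quantifier-free unless a quantifier is shown. A *model* of a formula is an interpretation of the theory, including values for variables, that satisfies it. The *size* of a formula is its number of symbol occurrences, with each numeral counted as one symbol.

A model is *over $D$* if it interprets the sort $\mathsf{Elem}$ as the nonempty set $D$. Its *elements* are the members of $D$. An *arrangement* of a finite set $V$ of $\mathsf{Elem}$-variables is the conjunction of all equalities and disequalities that describe an equivalence relation on $V$.

**Definition 1.** A theory is *smooth* if a formula with a model of $\kappa$ elements has models with any number $\kappa'\ge\kappa$ of elements. A *witness* is a computable map $\mathit{wit}$ on formulas such that:

- **(W1)** $\varphi$ is equivalent in the theory to $\exists\bar w.\,\mathit{wit}(\varphi)$, where $\bar w$ lists the new variables.
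- **(W2)** If $\mathit{wit}(\varphi)$ is satisfiable, it has a model in which every element is the value of one of its variables.

The witness is *strong* if (W2) also holds for $\mathit{wit}(\varphi)\wedge\delta$, for every arrangement $\delta$. A theory is *(strongly) polite* if it is smooth and has a (strong) witness.

All these notions are taken with respect to the sort $\mathsf{Elem}$.

## 3 Theories of Sequences

| Signature | Symbols |
|---|---|
| $\Sigma_{\mathsf{Seq}}$ | linear integer arithmetic, $\epsilon$, `unit`, length, concatenation, `nth`, `update`, `extract` |
| $\Sigma_+$ | $\Sigma_{\mathsf{Seq}}$ and `at`, `prefixof`, `suffixof`, `contains`, `indexof`, `replace`, `rev`, block `update` |
| $\Sigma_{\mathsf{all}}$ | $\Sigma_+$ and `replace_all` |

**Fig. 1.** The core signature of [13] and its extensions by the cvc5 operators listed in [2].

Over $D$, the sort $\mathsf{Seq}$ denotes $D^*$. We also call sequences *words* and elements *letters*. We write concatenation as juxtaposition, and $a$ for $\mathsf{unit}(a)$. Positions start at 0.

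The core symbols have the semantics of [13]. In particular, `nth` is an arbitrary function on out-of-bounds arguments. The term $\mathsf{at}(s,i)$ means $\mathsf{extract}(s,i,1)$. The three predicates test for a prefix, a suffix and a factor, that is, a contiguous subword. The operator `indexof` finds the first occurrence of a pattern at or after a given offset, and `replace` replaces the leftmost occurrence. The operator `rev` reverses a word, and block `update` overwrites a factor without changing the length.

We write $s[p:=r]$ for `replace_all`$(s,p,r)$. It replaces non-overlapping occurrences of $p$ by $r$ from left to right, and returns $s$ if $p=\epsilon$. For $\Sigma_{\mathsf{Seq}}\subseteq\Sigma\subseteq\Sigma_{\mathsf{all}}$, the resulting theory is $T_\Sigma$.

**Lemma 1.** Let $\mathcal M$ be a model of a $\Sigma_{\mathsf{all}}$-formula $\varphi$, and let $B$ be the finite set of letters occurring in the values of its terms. For every nonempty $D$ and injection $\iota:B\to D$, the formula $\varphi$ has a model over $D$ in which the value of each of its terms is the old value renamed by $\iota$.

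Hence every $T_\Sigma$ is smooth, and politeness depends only on the existence of a witness.

**Theorem 1.** Let $\Sigma_{\mathsf{Seq}}\subseteq\Sigma\subseteq\Sigma_{\mathsf{all}}$. If $\Sigma$ contains `replace_all`, then $T_\Sigma$ is not polite. Otherwise it is strongly polite.

The two halves are established in Sections 4.4 and 5.

## 4 Lower Bounds

**Definition 2.** A relation $R\subseteq(\mathbb N^*)^m$ is *invariant* if it is closed under permutations of $\mathbb N$, applied to all components at once. For a set $D$, the relation $R_D$ consists of the tuples over $D$ that some injective renaming of their letters takes into $R$.

We construct a formula $\varphi_R$ for each invariant, recursively enumerable (r.e.) relation $R$. It uses `replace_all` in only two ways:

- The term $s[a:=r]$ substitutes a word for one letter. We write $s[a_1:=r_1,\dots,a_k:=r_k]$ for nested substitutions of distinct letters. No $a_i$ will occur in any $r_j$, so their order is irrelevant.
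- The equation $s[p:=\epsilon]\approx s$, abbreviated $p\not\sqsubseteq s$, holds iff $p$ is empty or is not a factor of $s$.

The $\mathsf{Elem}$-variables of $\varphi_R$ are called *markers*. They are asserted to be pairwise distinct, and we identify them with their values. A subformula may have *private* markers that are used only within it. A subformula is *solvable* for given arguments and markers if its remaining variables can be assigned so as to satisfy it. All solutions constructed below use only markers and letters of the arguments.

### 4.1 Basic Constraints

Computation over named letters is standard.

**Lemma 2.** Let $A$ be a finite set of markers and let $K\subseteq A^*$ be r.e. There is an equation $\mathrm{Mem}_K(z)$, with private markers, that is solvable for $z\in A^*$ iff $z\in K$. If $K\in\mathrm{NP}$, there is in that case a solution of length polynomial in $|z|$.

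The next lemma gives access to unnamed letters. Given a word $P$, a *step* inserts or deletes one factor $P$. We write $u\sim_n v$ if a chain of at most $n$ steps leads from $u$ to $v$.

**Lemma 3.** Let $B$ be a set of $k\ge1$ letters and let $q=3^{\lceil\log_2k\rceil}\le3k^2$. There is a word $P\in B^*$ of length $q$ such that each $b\in B$ has an *inverse* $\bar b\in B^*$ with
$$b\,\bar b\sim_q\epsilon\qquad\text{and}\qquad\bar b\,b\sim_q\epsilon .$$
The word, the inverses and the chains are computable in time polynomial in $k$.

*Example 1.* For $B=\{0,1\}$ take $P=010$, $\bar0=10$ and $\bar1=00$. A chain from $\epsilon$ to $1\bar1$ is $\epsilon,\ 010,\ 010100,\ 100$.

### 4.2 Erasing and Copying Unnamed Elements

For a finite set $A$ of markers, let $\pi_A(s)$ be $s$ with all letters outside $A$ erased. This is not a substitution that we can write down, because the letters to be erased have no names. Figure 2 defines it indirectly, using private markers $\diamond,\alpha,\gamma,\langle,\rangle$ and a sequence variable $Q$.

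> For $a\in A\cup\{\epsilon\}$, the formula $\mathrm{Del}_a(u,v)$ has fresh variables $V,W$ and asserts:
>
> - **(D1)** none of $\alpha,\langle,\rangle$ occurs in $V$;
> - **(D2)** $W[\alpha:=\epsilon]\approx V[\gamma:=\langle Q\rangle]$;
> - **(D3)** $\langle Q\rangle\not\sqsubseteq W$;
> - **(D4)** $|W|-|W[\alpha:=\epsilon]|\approx|V|-|V[\gamma:=\epsilon]|$;
> - **(D5)** $u\approx W[\alpha:=a,\ \langle\,:=\epsilon,\ \rangle:=\epsilon]$ and $v\approx V[\gamma:=a]$.
>
> The formula $\mathrm{Round}(U,U')$ composes the $2(|A|+1)$ relations $\mathrm{Del}_a$ and their converses, in a fixed order, through fresh intermediate variables. All copies share $Q$.
>
> The formula $\mathrm{Proj}_A(s,t)$ asserts:
>
> - **(P1)** $Q$ and $F$ contain no private marker and no letter of $A$;
> - **(P2)** erasing the letters of $A$ from $t$ gives $\epsilon$;
> - **(P3)** $\mathrm{Round}(U,U')$ and $s\diamond U'\approx U\diamond t\,F$.

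**Fig. 2.** Constraints for projection.

The constraint $\mathrm{Del}_a$ deletes copies of $Q$ that have $a$ somewhere inside them, and leaves the $a$ in place. This preserves the order of the letters of $A$, whatever $Q$ is. When $Q$ is the word of Lemma 3, it also lets those letters pass all the others.

*Example 2.* Let $Q=010$ and $a\in A$. Since $001\sim_3\epsilon$, we can pass from $1a$ to $1a001$. Inserting $Q$ at the front gives $0101a001$. Replacing the factor $01a0$ by $a$ twice gives $01a01$ and then $a1$.

**Lemma 4.** If $s$ contains no private marker, then $\mathrm{Proj}_A(s,t)$ is solvable iff $t=\pi_A(s)$. In that case there is a solution of length polynomial in $|s|$.

Let $\bullet\notin A$ be another marker. The *shape* $\mathrm{sh}_A(s)$ is obtained by replacing each $a\in A$ with $\bullet a$ and every other letter with $\bullet$. Two words have the same shape iff they have the same length and the same letters of $A$ at the same positions. Define $\mathrm{Shape}_A(s,t)$ as
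$$s'[\bullet:=\epsilon]\approx s\ \wedge\ |s'|\approx2\cdot|s|\ \wedge\ {\bullet\bullet}\not\sqsubseteq s'{\bullet}\ \wedge\ \mathrm{Proj}_{A\cup\{\bullet\}}(s',t).$$

**Lemma 5.** If $s$ contains neither $\bullet$ nor a private marker, then $\mathrm{Shape}_A(s,t)$ is solvable iff $t=\mathrm{sh}_A(s)$. In that case there is a solution of length polynomial in $|s|$.

By Lemmas 2 and 5, an arbitrary computation can now prescribe where the markers in a word stand. We use this to force equalities between unnamed letters. For markers $\oplus,\ominus$ and a word $P$ containing neither, put
$$g_P(T)=T[\oplus:=\epsilon,\ \ominus:=P],\qquad h_P(T)=T[\oplus:=P,\ \ominus:=\epsilon].$$

**Lemma 6.** Given $B=\{0,\dots,k-1\}$ and $w\in B^*$, one can compute, in time polynomial in $k+|w|$, words $P,G\in B^*$ and $T\in(B\cup\{\oplus,\ominus\})^*$ with these properties.

1. $h_P(T)=g_P(T)\,w\,G$.
2. Let $P',T',z$ be words over any alphabet. Suppose that $P'$ has length $|P|$ and contains neither $\oplus$ nor $\ominus$, that $T'$ and $T$ have the same $\{\oplus,\ominus\}$-shape, and that $h_{P'}(T')=g_{P'}(T')\,z$. Then $z$ begins with $\theta(w)$ for some letter-to-letter map $\theta$ on $B$.

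*Example 3.* For $w=1$, the chain of Example 1 is recorded by $T={\oplus}\ \,01{\oplus}0\ \,{\ominus}100$, with one block per step. Here $g_P(T)=010\ 010100$ and $h_P(T)=010\ 010100\ 100$, so $G=00$.

### 4.3 Correctness

It remains to force $\theta$ to be injective. Call a tuple $\bar v=(v_1,\dots,v_m)$ over $\mathbb N$ *normalized* if its set of letters is $\{0,\dots,k-1\}$ for some $k\ge0$. We associate the following words with it.

1. $N=0\,1\cdots(k-1)$.
2. $H$ is the concatenation, in lexicographic order of the pairs $i<j<k$, of the words $N_{ij}$. Here $N_{ij}$ is $N$ with the letter $i$ replaced by $j$.
3. $P,T,G$ are given by Lemma 6 for $w=v_1\cdots v_m\,N\,H$.

*Example 4.* For $k=3$ we have $N=012$ and $H=112\ 212\ 022$. The word $N$ does not occur in $H$, but identifying any two letters creates an occurrence.

Let $\#$ be a new marker and let $A=\{\oplus,\ominus,\#\}$. Define
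$$K=\{\mathrm{sh}_A(v_1\#\cdots\#v_m\#N\#H\#P\#T)\ :\ \bar v\in R\text{ is normalized}\}.$$
This is an r.e. language over four markers. The formula $\varphi_R(x_1,\dots,x_m)$ is the conjunction of the following constraints.

- **(R1)** All markers are distinct. No marker occurs in $x_1,\dots,x_m,y_N,y_H,y_P$. No marker other than $\oplus,\ominus$ occurs in $y_T$.
- **(R2)** $\mathrm{Shape}_A(x_1\#\cdots\#x_m\#y_N\#y_H\#y_P\#y_T,\ z)\wedge\mathrm{Mem}_K(z)$.
- **(R3)** $h_{y_P}(y_T)\approx g_{y_P}(y_T)\ x_1\cdots x_m\,y_N\,y_H\,y_G$.
- **(R4)** $y_N\not\sqsubseteq y_H$.

It uses only $\epsilon$, `unit`, concatenation, linear length constraints and `replace_all`. Let $c_R$ be its number of markers.

**Theorem 2.** Let $R\subseteq(\mathbb N^*)^m$ be invariant and r.e. For every nonempty set $D$ and every $\bar u\in(D^*)^m$, the following are equivalent:

1. $\varphi_R$ has a model over $D$ in which $\bar x=\bar u$.
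2. $\bar u\in R_D$, and at least $c_R$ elements of $D$ do not occur in $\bar u$.

If $R\in\mathrm{NP}$, the model can be chosen so that all sequence terms have length polynomial in $|u_1\cdots u_m|$.

**Corollary 1.** Let $D$ be infinite. A relation on $D^*$ is the set of values of $\bar x$ in the models over $D$ of some $\Sigma_{\mathsf{all}}$-formula iff it is $R_D$ for an invariant r.e. relation $R$.

*Proof.* One direction is Theorem 2. Conversely, let $R$ be the relation that a formula defines over $\mathbb N$. By Lemma 1, $R$ is invariant and the formula defines $R_D$ over $D$. The relation $R$ is r.e. because satisfaction depends only on the values of the variables and finitely many values of `nth`. ∎

### 4.4 Counting Elements

**Theorem 3.** There are conjunctions of literals $\mathrm{Card}(n)$ and $\mathrm{Halt}(n)$ over $\Sigma_{\mathsf{Seq}}$ and `replace_all`, fixed except for the numeral $n$, with these properties.

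1. There are constants $c,d$ such that, for all $n\ge c$, $\mathrm{Card}(n)$ has a model over $D$ iff $|D|\ge n$. In that case it has one in which all sequence terms have length at most $n^d$.
2. For every computable $f:\mathbb N\to\mathbb N$, there are infinitely many $n$ such that $\mathrm{Halt}(n)$ is satisfiable but has no model with at most $f(n)$ elements.

*Proof.* For (1), let $R$ be the set of duplicate-free words. Take $\varphi_R(x)\wedge|x|+c_R\approx n$ and apply Theorem 2.

For (2), let $R$ contain $(x,y)$ iff $x$ is duplicate-free and the $|y|$-th Turing machine halts on empty input within $|x|$ steps. Take $\varphi_R(x,y)\wedge|y|\approx n$. This formula is satisfiable iff machine $n$ halts. Each of its models has at least as many elements as the machine takes steps. If some computable $f$ bounded the least number of elements for all but finitely many of the satisfiable instances, the halting problem would be decidable. ∎

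A witness would give such a bound, namely the number of $\mathsf{Elem}$-variables in $\mathit{wit}(\mathrm{Halt}(n))$. This proves the first half of Theorem 1.

Explicit length bounds do not make a witness small. Add to $\mathrm{Card}(n)$ the constraint $|t|\le n^d$ for each of its sequence terms $t$, with numerals in binary. The result has $O(\log n)$ bits, is satisfiable, and needs $n$ elements. So even on length-bounded formulas, a witness must have exponential size.

## 5 Upper Bounds

For the core signature, merging elements is enough.

**Proposition 1.** $T_{\Sigma_{\mathsf{Seq}}}$ has a strong witness that is computable in polynomial time and adds $O(n^2)$ variables to a formula of size $n$.

With `contains`, merging can create forbidden occurrences.

*Example 5.* Require $a\not\approx b$ and $|x|\approx3$, and forbid the factors $aa$, $ab$ and $bb$ in $x$. This is satisfiable with a third element, but not over $\{a,b\}$.

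We therefore first separate positions as far as possible, and only then merge them. Consider words $w_1,\dots,w_p$ with disjoint sets of positions. A *link* pairs the positions of two nonempty intervals of equal length, in the same or in the opposite order. Each interval lies within one word. The words *satisfy* the link if paired positions carry equal letters.

**Lemma 7.** Suppose that $w_1,\dots,w_p$ satisfy $r$ links. There are words $w_1',\dots,w_p'$ of the same lengths, over at most $6p+12r+1$ letters, that satisfy the links and have no new occurrences: if $w_i'$ occurs in $w_j'$ at some offset, then $w_i$ occurs in $w_j$ at that offset.

**Theorem 4.** Let $\mathcal M$ be a model of a $\Sigma_+$-formula $\varphi$ of size $n$. Then $\varphi$ has a model with at most $43n$ elements that agrees with $\mathcal M$ on the integer terms of $\varphi$, on the lengths of its sequence terms, and on all equalities between its terms.

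The linear order is optimal already for $\Sigma_{\mathsf{Seq}}$. Put $f(e)=\mathsf{nth}(\mathsf{unit}(e),-1)$. For a prime $p$, the satisfiable formula $f^p(e)\approx e\wedge f(e)\not\approx e$ has size $O(p)$ and needs $p$ elements.

Theorem 4 gives a witness at once: add $e\approx e$ for $43n$ fresh variables $e$. A strong witness must also handle arrangements with few classes, as in Example 5. For this step only, we use the following result.

**Fact** (Mansutti and Starchak [9, Theorem 1]). For every r.e. set $X\subseteq\mathbb N$, there is a finite system of word equations and linear length constraints over a two-letter alphabet, with a variable $x$, such that $X$ is the set of values of $|x|$ in its solutions.

**Theorem 5.** If $\Sigma_{\mathsf{Seq}}\subseteq\Sigma\subseteq\Sigma_+$, then $T_\Sigma$ has a strong witness.

Together with smoothness, this completes the proof of Theorem 1. Unlike the witness of Proposition 1, this one has at least exponential size and is not meant for implementation.

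## 6 Conclusion

The infinite element sort in the model construction of [13] can be replaced by one of linear size, even after adding every sequence operator of cvc5 except `replace_all`. With that operator there is no computable bound. The reason is that, given a few spare elements, it defines every r.e. property that is invariant under renaming.

Two questions remain. Our formulas contain a fixed but large number of occurrences of `replace_all`, and we do not know how few suffice to destroy politeness. We also do not know whether $\Sigma_+$ has a strong witness simple enough for use in a solver.

## A Appendix

### A.1 Proof of Lemma 1

Rename the values of the variables by $\iota$. Apart from out-of-bounds `nth`, all operators only copy letters and compare them for equality, so they commute with $\iota$. For each out-of-bounds term $\mathsf{nth}(s,i)$ of $\varphi$, let the new `nth` map $(\iota(\mathcal M(s)),\mathcal M(i))$ to $\iota(\mathcal M(\mathsf{nth}(s,i)))$. This is consistent because $\iota$ is injective. The claim follows by induction on terms. ∎

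### A.2 Proof of Lemma 2

Take an unrestricted grammar for $K$, with start symbol $S$ and productions $l_j\to r_j$. The private markers are the nonterminals, a separator $\dagger$, and one marker $m_j$ per production. Let $g$ substitute $l_j$ for each $m_j$, and let $h$ substitute $r_j$. The equation is
$$S\dagger h(y)\approx g(y)\dagger z .$$

Write $y=d_1\dagger\cdots\dagger d_t$, where $t\ge1$ and no $d_i$ contains $\dagger$. The equation holds iff
$$g(d_1)=S,\qquad h(d_i)=g(d_{i+1})\quad(1\le i<t),\qquad h(d_t)=z .$$
The productions rewrite $g(d)$ to $h(d)$ for every $d$, so a solution gives a derivation of $z$. Conversely, a derivation gives a solution: let $d_i$ be the word before step $i$, with the rewritten occurrence of $l_j$ replaced by $m_j$.

If $K\in\mathrm{NP}$, the standard simulation of a Turing machine by a grammar gives derivations of polynomial length (see [3]). Then $y$ has polynomial length. ∎

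### A.3 Proof of Lemma 3

Let $d=\lceil\log_2k\rceil$. Label the leaves of a complete binary tree of depth $d$ with letters of $B$, using each at least once. If the children of a node have labels $u$ and $v$, give the node the label $uvu$. Let $P$ be the label of the root, so $|P|=3^d=q$.

Call $z$ *$n$-invertible* if there is a word $p\in B^*$ with $zp\sim_n\epsilon$ and $pz\sim_n\epsilon$. The word $P$ is 1-invertible, with $p=\epsilon$. Suppose that $z=uvu$ is $n$-invertible with inverse $p$. Chains can be reversed and applied inside any context, so
$$vupu\ \sim_n\ (pz)\,vupu\ =\ puv\,(zp)\,u\ \sim_n\ pz\ \sim_n\ \epsilon,$$
$$upuv\ \sim_n\ upuv\,(zp)\ =\ u\,(pz)\,vup\ \sim_n\ zp\ \sim_n\ \epsilon .$$
These lines show that $v$ is $3n$-invertible with inverse $upu$. The first line and the identity $u\cdot vup=zp$ show that $u$ is $3n$-invertible with inverse $vup$. By induction down the tree, every letter is $3^d$-invertible.

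The tree has fewer than $4k$ nodes. A word on a chain of at most $q$ steps from $\epsilon$ has length at most $q^2$. So the construction takes polynomial time. ∎

### A.4 Proof of Lemma 4

Fix $Q$ as in (P1). We first show that $\mathrm{Del}_a(u,v)$ is solvable iff
$$u=v_0\,Q_1aQ_1'\,v_1\cdots Q_naQ_n'\,v_n,\qquad v=v_0\,a\,v_1\cdots a\,v_n\tag{1}$$
for some $n\ge0$, some factorizations $Q=Q_iQ_i'$, and some words $v_i$ free of $\alpha,\gamma,\langle,\rangle$.

In a solution, (D1) lets us write $V=v_0\gamma v_1\cdots\gamma v_n$ with such words $v_i$. By (D2), $W$ is $v_0\langle Q\rangle v_1\cdots\langle Q\rangle v_n$ with copies of $\alpha$ inserted. By (D3), each of the $n$ bracket pairs encloses at least one copy. By (D4), there are $n$ copies in total. So each pair encloses exactly one and there are no others, and (D5) gives (1).

Conversely, given (1), take this $V$ and $W=v_0\langle Q_1\alpha Q_1'\rangle v_1\cdots\langle Q_n\alpha Q_n'\rangle v_n$. Constraint (D3) holds because every factor of $W$ that runs from an opening bracket to the next bracket contains $\alpha$. The other constraints are immediate.

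**Soundness.** By (1) and (P1), each $\mathrm{Del}_a$ preserves the projection onto $A\cup\{\diamond\}$. So $U$ and $U'$ have the same projection $Y$. Projecting the equation in (P3), and using (P1) and (P2), gives
$$\pi_A(s)\diamond Y=Y\diamond t .$$
Write $Y=Y_1\diamond\cdots\diamond Y_r$ with $\diamond$-free words $Y_i$. Comparing the pieces between separators gives $\pi_A(s)=Y_1=\dots=Y_r=t$.

**Completeness.** Let $t=\pi_A(s)$, and let $B$ be the set of letters of $s$ outside $A$. If $B$ is empty, take $Q=F=\epsilon$ and $U=U'=s$. Otherwise let $Q$ and $q$ be the word and the bound that Lemma 3 gives for $B$.

A *move* replaces one factor $Q'aQ''$ by $a$, or does the converse, where $Q=Q'Q''$ and $a\in A\cup\{\epsilon\}$. Every step is a move. Moreover, a chain of steps can be imitated by moves while one letter $a\in A$ sits anywhere in the word. If $a$ is inside the copy of $Q$ to be deleted, use the move $Q'aQ''\to a$. Otherwise perform the step itself.

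Hence, for $b\in B$ and $a\in A$, at most $q$ moves lead from $ba$ to $ba\bar bb$. At most $q$ further moves turn its prefix $ba\bar b$ into $a$, which leaves $ab$. Repeating such exchanges, at most $2q|s|^2$ moves turn $s$ into $tF$, where $F$ is $s$ with the letters of $A$ erased.

Let $s=c_0,c_1,\dots,c_r=tF$ be the words visited. If no move is needed, take $r=1$ and $c_1=c_0$. Put
$$U=c_0\diamond\cdots\diamond c_{r-1},\qquad U'=c_1\diamond\cdots\diamond c_r .$$
The equation in (P3) holds. Each block of $U$ needs at most one move to become the corresponding block of $U'$. There are $2(|A|+1)$ kinds of moves, determined by $a$ and the direction. By (1), each stage of $\mathrm{Round}$ can perform all moves of its own kind and leave the other blocks alone. So $\mathrm{Round}(U,U')$ is solvable. There are polynomially many moves and each changes the length by $q$, so all words have polynomial length. ∎

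### A.5 Proof of Lemma 5

The first two conjuncts say that $s'$ is $s$ with $|s|$ copies of $\bullet$ inserted. The third says that each copy is immediately followed by a letter of $s$. Together they hold iff $s'$ has exactly one $\bullet$ before each letter of $s$ and none at the end. For this word, $\pi_{A\cup\{\bullet\}}(s')=\mathrm{sh}_A(s)$. Now apply Lemma 4. ∎

### A.6 Proof of Lemma 6

If $w=\epsilon$, take $P=G=T=\epsilon$. Otherwise take $P$ from Lemma 3, and fix for each $b\in B$ a chain from $\epsilon$ to $b\bar b$. Record it as a *schedule* $\sigma_b$. This is a list of instructions of the forms "insert $P$ at offset $i$" and "delete $|P|$ letters at offset $i$".

Let $w=b_0\cdots b_{n-1}$. Form a schedule $\sigma$ by concatenating $\sigma_{b_0},\dots,\sigma_{b_{n-1}}$, adding $j$ to all offsets in part $j$. The net effect of part $j$ is to insert $b_j\bar b_j$ at offset $j$. Running $\sigma$ therefore gives a chain
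$$\epsilon=c_0,\ c_1,\ \dots,\ c_r=w\,G,\qquad G=\bar b_{n-1}\cdots\bar b_0 ,$$
with $r\le nq$ and $|c_i|\le nq^2$.

Obtain $d_i$ from $c_{i-1}$ by putting $\oplus$ at the point where step $i$ inserts, or by putting $\ominus$ in place of the factor that it deletes. Then $g_P(d_i)=c_{i-1}$ and $h_P(d_i)=c_i$. The word $T=d_1\cdots d_r$ is computable in polynomial time, and it satisfies property 1 because $c_0=\epsilon$.

For property 2, note that a schedule can be run with $P'$ in place of $P$ if deletions are performed without inspecting the deleted letters. All lengths stay the same. Let $\theta(b)$ be the first letter of the word that $\sigma_b$ then produces from $\epsilon$. This word is nonempty, since it has length $|b\bar b|$. Part $j$ of $\sigma$ touches only letters that it has itself inserted, so its net effect is to insert at offset $j$ a word beginning with $\theta(b_j)$. By induction on $j$, running $\sigma$ with $P'$ produces a word beginning with $\theta(w)$.

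It remains to show that this word is $z$. Cut $T'=d_1'\cdots d_r'$ with $|d_i'|=|d_i|$. The assumptions give $|g_{P'}(d_i')|=|c_{i-1}|$ and $|h_{P'}(d_i')|=|c_i|$. The equation $h_{P'}(T')=g_{P'}(T')\,z$ therefore splits by length into
$$g_{P'}(d_1')=\epsilon,\qquad h_{P'}(d_i')=g_{P'}(d_{i+1}')\quad(1\le i<r),\qquad h_{P'}(d_r')=z .$$
Finally, $h_{P'}(d_i')$ results from $g_{P'}(d_i')$ by instruction $i$ of $\sigma$. So $z$ is the result of running $\sigma$ with $P'$. ∎

### A.7 Proof of Theorem 2

We first check that $N\not\sqsubseteq H$ for every $k$. For $k=0$ the word $N$ is empty. For $k=1$ we have $H=\epsilon$, and for $k=2$ we have $H=11$. Let $k\ge3$. A factor of $H$ of length $k$ is either some $N_{ij}\ne N$, or it overlaps two consecutive blocks. In the second case it differs from a nontrivial rotation of $N$ in at most two positions. That rotation differs from $N$ in all $k$ positions, so the factor is not $N$.

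**(2) implies (1).** Write $\bar u=\iota(\bar v)$, with $\bar v\in R$ normalized and $\iota$ injective. Assign the markers to distinct elements not occurring in $\bar u$. Assign to $y_N,y_H,y_P,y_T,y_G$ the images under $\iota$ of the words $N,H,P,T,G$ associated with $\bar v$, leaving $\oplus$ and $\ominus$ in place. Then (R1) holds by construction and (R2) is solvable by Lemmas 5 and 2. Constraint (R3) holds by Lemma 6(1), and (R4) holds because $\iota$ is injective.

If $R\in\mathrm{NP}$, then $K\in\mathrm{NP}$. Indeed, given $z$, guess a normalized $\bar v$ of total length at most $|z|$, verify $\bar v\in R$, and compute the associated shape in polynomial time. By Lemmas 2, 5 and 6, all variables then have values of polynomial length. So do all terms, since the formula is fixed.

**(1) implies (2).** Fix a model and identify variables with their values. By (R1), the markers are $c_R$ elements not occurring in $\bar u$. By (R1), (R2) and Lemmas 5 and 2, there is a normalized $\bar v\in R$ such that the words
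$$u_1\#\cdots\#u_m\#y_N\#y_H\#y_P\#y_T\qquad\text{and}\qquad v_1\#\cdots\#v_m\#N\#H\#P\#T$$
have the same shape. No field contains $\#$, so corresponding fields have the same shape, and in particular the same length.

Lemma 6(2) applies to (R3), and gives a map $\theta$ such that $u_1\cdots u_m\,y_N\,y_H\,y_G$ begins with $\theta(v_1\cdots v_m\,N\,H)$. Comparing lengths gives
$$u_i=\theta(v_i),\qquad y_N=\theta(N),\qquad y_H=\theta(H).$$
If $\theta(i)=\theta(j)$ for some $i<j$, then $y_N=\theta(N_{ij})$ is a nonempty factor of $y_H$, contradicting (R4). So $\theta$ is injective, and $\bar u\in R_D$. ∎

### A.8 Proof of Proposition 1

Conjoin to $\varphi$ the literal $e_0\approx e_0$, and the literal $e_t\approx t$ for each $\mathsf{Elem}$-term $t$ of $\varphi$, with fresh variables $e_0,e_t$. For each pair $s,s'$ of its sequence terms, also conjoin
$$s\approx s'\ \vee\ |s|\not\approx|s'|\ \vee\ \big(0\le i<|s|\wedge e\approx\mathsf{nth}(s,i)\wedge e'\approx\mathsf{nth}(s',i)\wedge e\not\approx e'\big),$$
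with fresh $i,e,e'$. Condition (W1) is clear.

Take a model of this formula and an arrangement $\delta$. Let $D'$ be the nonempty set of values of their $\mathsf{Elem}$-variables. Apply to all variables a letter-to-letter map $\rho$ onto $D'$ that fixes $D'$ pointwise. The map $\rho$ commutes with the core operators, apart from out-of-bounds `nth`. By the added constraints, it keeps distinct values of terms of $\varphi$ distinct. So the out-of-bounds terms of $\varphi$ can consistently keep their values, and all atoms of $\varphi$ keep their truth values. The arrangement, the added literals and every true disjunct above remain true. This gives a model over $D'$. ∎

### A.9 Proof of Lemma 7

Let $\equiv$ be the equivalence relation on positions generated by the links, and write $[x]$ for the class of $x$. Equivalent positions carry the same letter in the original words.

Call a position *extreme* if it is first or last in a word or in an interval of a link. Call a class *special* if it contains an extreme position or a neighbor of one in the same word. There are at most $2p+4r$ extreme positions, and so at most $6p+12r$ special classes. Give each special class its own letter, and give all other classes one further letter. The resulting words $w_i'$ satisfy the links.

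For a position $x$ with two neighbors, let $\nu(x)$ be the multiset $\{[x-1],[x+1]\}$. Suppose that $x$ is not extreme and that a link pairs it with $y$. Then $x$ is interior to its interval, so the link pairs the two neighbors of $x$ with the two neighbors of $y$. Hence $\nu(x)=\nu(y)$. This has two consequences.

- **(a)** If a class has no extreme position, then $\nu$ is constant on it.
- **(b)** If $[x]$ has an extreme position, then every neighbor of $x$ lies in a special class. This is clear if $x$ is extreme. Otherwise take a shortest path of pairings from $x$ to an extreme position $y$. All positions before $y$ are non-extreme, so $\nu(x)=\nu(y)$, and both classes in $\nu(y)$ are special.

Suppose that $w_i'$ occurs in $w_j'$. The case of an empty $w_i'$ is trivial. Otherwise let $x_0,\dots,x_{l-1}$ be the positions of $w_i'$, and let $y_0,\dots,y_{l-1}$ be those of the occurrence. We show $x_h\equiv y_h$ by induction on $h$. Whenever $[x_h]$ is special, this follows from the equality of the new letters. In particular it holds for $h=0$.

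Assume that it holds up to some $h<l-1$. If $[x_h]$ has an extreme position, then $[x_{h+1}]$ is special by (b), and we are done. Otherwise $h\ge1$, and (a) gives $\nu(x_h)=\nu(y_h)$. Cancelling $[x_{h-1}]=[y_{h-1}]$ from these multisets leaves $[x_{h+1}]=[y_{h+1}]$.

So the occurrence is also present in the original words. ∎

### A.10 Proof of Theorem 4

For each term $t$ of $\varphi$ of sort $\mathsf{Seq}$ or $\mathsf{Elem}$, let $w_t$ be its value in $\mathcal M$, reading an element as a word of length one. There are at most $n$ such words. Introduce three groups of links, omitting empty intervals.

1. The value of a non-variable sequence term is a concatenation of factors of its arguments, reversed in the case of `rev`. The same holds for an in-bounds `nth` term. Link each factor with its source. For every operator, the number of factors is at most the number of arguments, so there are at most $n$ such links.
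2. For each true `contains`, `prefixof` or `suffixof` atom, link the pattern with an occurrence that witnesses the atom. For each `indexof` or `replace` term whose search succeeds, link the pattern with the occurrence found. There are at most $n$ such links.
3. In each maximal set of terms with equal values, link the whole words along a chain. There are at most $n$ such links.

Lemma 7 gives words $w_t'$ over at most $6n+36n+1\le43n$ letters.

We have $w_s'=w_t'$ iff $w_s=w_t$. One direction follows from group 3, and the other from the absence of new occurrences. Every search also has the same result as before: an occurrence that was found survives by group 2, and no new occurrence appears. Searches for the empty pattern depend only on lengths and offsets.

Assign $w_x'$ to each variable $x$ of sort $\mathsf{Seq}$ or $\mathsf{Elem}$, and keep the other variables. For each out-of-bounds term $t=\mathsf{nth}(s,i)$, let `nth` map $(w_s',\mathcal M(i))$ to $w_t'$. This is consistent because equalities are preserved in both directions. By induction on terms, using group 1, every term $t$ of sort $\mathsf{Seq}$ or $\mathsf{Elem}$ evaluates to $w_t'$, and every integer or Boolean term keeps its value. ∎

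### A.11 Proof of Theorem 5

Let $\varphi$ have size $n$. Let $E$ consist of its $\mathsf{Elem}$-variables and $43n$ fresh ones. For an arrangement $\eta$ of $E$ with $k$ classes, call $(\varphi,\eta)$ *good* if $\varphi\wedge\eta$ has a model with exactly $k$ elements.

The set $X$ of codes of good pairs is r.e. Apply the Fact of Section 5 to $X$, and read the two letters as $\mathsf{Elem}$-variables $a,b$. This gives a fixed $\Sigma_{\mathsf{Seq}}$-formula $\chi(a,b,i)$ whose other variables have sort $\mathsf{Seq}$. Over any domain and for any $a\ne b$, it is solvable iff $i\in X$. Indeed, mapping all other letters to $a$ preserves word equations and lengths.

Define $\chi_\eta$ as follows.

- If $k\ge2$, choose $a,b\in E$ in different classes. Let $\chi_\eta$ be a copy of $\chi(a,b,i)$ with fresh auxiliary variables, where $i$ is the code of $(\varphi,\eta)$.
- If $k=1$, choose $a\in E$. Let $\chi_\eta$ assert $t\approx a$ for each $\mathsf{Elem}$-term $t$ of $\varphi$, and $sa\approx as$ for each of its sequence terms $s$. This says that no letter other than $a$ occurs in the values of these terms.

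In both cases, if $\varphi\wedge\eta\wedge\chi_\eta$ is satisfiable, then $(\varphi,\eta)$ is good. For $k=1$ this follows from Lemma 1. Put
$$\mathit{wit}(\varphi)=\varphi\wedge\bigvee_\eta(\eta\wedge\chi_\eta).$$

**Condition (W1).** Clearly $\mathit{wit}(\varphi)$ entails $\varphi$. Let $\mathcal M$ be a model of $\varphi$ over $D$.

If $|D|=1$, the disjunct for the arrangement with one class holds. If $2\le|D|\le43n$, assign the fresh variables onto $D$. The resulting pair $(\varphi,\eta)$ is good, so $\chi_\eta$ is solvable.

If $|D|>43n$, Theorem 4 and Lemma 1 give a model of $\varphi$ with exactly $43n$ elements and the same equalities among the $\mathsf{Elem}$-variables of $\varphi$. Naming its elements by the fresh variables gives a good pair $(\varphi,\eta)$. Since $D$ is large enough, the fresh variables can be assigned in $\mathcal M$ so that $\eta$ holds. Again $\chi_\eta$ is solvable.

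**Condition (W2) with an arrangement.** Let $\delta$ be an arrangement of a possibly empty set $V$, and let $\mathcal M$ satisfy $\varphi\wedge\eta\wedge\chi_\eta\wedge\delta$. Let $D'$ be the set of values of $E\cup V$ in $\mathcal M$.

The pair $(\varphi,\eta)$ is good, so $\varphi\wedge\eta$ has a model $\mathcal N$ in which every element is the value of a variable in $E$. The map $\mathcal N(e)\mapsto\mathcal M(e)$, for $e\in E$, is well defined and injective because both models satisfy $\eta$. Lemma 1 therefore gives a model of $\varphi\wedge\eta$ over $D'$ that agrees with $\mathcal M$ on $E$. Assign $V$ as in $\mathcal M$, so that $\delta$ holds.

If $k\ge2$, then $\chi_\eta$ is solvable over $D'$. If $k=1$, it holds because the terms of $\varphi$ use only one letter. We obtain a model of $\mathit{wit}(\varphi)\wedge\delta$ in which every element is the value of a variable in $E\cup V$. ∎
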